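# Spike trains as linear Hawkes processes with arbitrary non-negative parameters: goodness-of-fit tests with non-asymptotic level

Claude

*Autonomous unpublished manuscript*

## Abstract

This article tests, from $n$ independent trials, whether spike trains form a linear multivariate Hawkes process. Under the null hypothesis, the time-dependent spontaneous rates and the interaction functions are arbitrary non-negative measurable functions. Two tests are built, both of level at most $\alpha$ for every $n$.

The first test is consistent against every non-Hawkes law that has a conditional intensity. If the alternative has finite entropy, its p-value decreases at the best possible exponential rate.

The second test is studied for intensities bounded above and away from zero until the $R$th spike. It detects deviations of order $n^{-1/2}$ in each fixed bounded direction outside the linear span of the model. Against higher-order interactions of Hölder regularity $s>R/4$, it adaptively attains the minimax separation rate, up to an iterated logarithm.

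We also prove that no test combines non-asymptotic level and consistency against all alternatives if the model is enlarged to allow inhibition through a positive part.

## 1 Introduction

Neurons recorded over repeated trials of a task are commonly described by multivariate point processes. The linear Hawkes model [2] is attractive because its parameters can be read directly: one spontaneous rate per neuron and one interaction function per ordered pair. This reading is justified only if the model fits the data.

The usual check rescales time by an estimated compensator [3]. Reynaud-Bouret, Tuleau-Malot, Rivoirard and Grammont [1] showed that plugging in an estimate can distort the level of a Kolmogorov-Smirnov test. They repaired this by testing on only $n^\delta$ of the $n$ trials, with $\delta<1$. Their main result for Hawkes processes [1, Theorem 6] states that the level then tends to $\alpha$. It assumes constant positive spontaneous rates, and non-negative interaction functions that are piecewise constant on a known partition. It says nothing about power. Their conclusion asks how to handle non-stationarity and interactions together.

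Later work mostly concerns parametric models and asymptotic levels. Sub-sampling is applied to marked exponential models in [4], and a bootstrap is studied in [5]. Transformations of the compensated process give asymptotically distribution-free tests for one long record [6] and for large populations [7].

Non-asymptotic levels are the object of the theory of e-values [8]. Its standard tool for composite hypotheses, universal inference [9], is powerless here, because a spontaneous rate with narrow peaks on the observed spikes makes the likelihood unbounded. The optimal growth rate of evidence has recently been characterized for abstract null hypotheses [10, 11]. It equals the smallest Kullback-Leibler divergence to the null under compactness or semicontinuity conditions [12, 13], but it can be smaller in general. The Hawkes family is not even tight. To our knowledge, no test of the non-parametric Hawkes hypothesis was known to have a guaranteed level for fixed $n$ together with consistency against all alternatives.

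We improve on [1, Theorem 6] in three ways.

- The level holds for every $n$ and all non-negative parameters, including time-dependent spontaneous rates. No regularity, bound or stability condition is needed (Theorem 1).
- Every alternative with a conditional intensity is detected, with the optimal exponent if it has finite entropy (Theorem 2).
- For alternatives with intensity bounded above and below, we obtain separation rates and a lower bound, still with no regularity on the Hawkes part (Theorems 3 and 4).

The tests remain plug-in procedures. The Hawkes parameter is fitted by a gradient descent that starts from a deliberately large value. A maximum principle shows that it never exceeds this value, and this alone forces the unknown compensator term to have the favourable sign.

Several ingredients are borrowed. The regret inequality for gradient descent is due to Zinkevich [14]. Deriving cumulative constraints from bounded iterates is the idea of virtual queues [15], also used in adaptive conformal inference [16]. The energy inequality in Lemma 4 is that of the least-mean-squares filter [17]. The aggregation over resolutions follows [18, 19], and the optimality arguments are those of Bahadur [20] and Ingster [21].

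Section 2 defines the hypothesis and Section 3 the plug-in scheme. Sections 4 and 5 present the two tests. All proofs are in the Additional Files.

**Notations:** We observe $M$ neurons on $(0,T]$. A spike is a pair $x=(t,m)$, and $\int dx$ integrates over $t$ and sums over $m$. A trial $N$ is a finite set of spikes with distinct times, and $N_\ell$ is the set of times of neuron $\ell$. We also set $N_0=\{0\}$. The trials $N^{(1)},N^{(2)},\dots$ are i.i.d.

Let $\mathcal X_r$ be the set of sequences $(x_1,\dots,x_r)$ with $t_1<\dots<t_r$. Let $\mathcal X$ be the union of the $\mathcal X_r$, $r\ge1$, and $\mathcal X_{\le R}$ the union over $r\le R$. We write $\sigma$ for the Lebesgue measure on $\mathcal X$ and set $Z=r$ on $\mathcal X_r$.

A *predictable function* $f$ is a Borel function on $\mathcal X$. Along a trial, $f(x)$ is its value at the sequence made of the spikes strictly before $t$, followed by $x$. Thus $Z(x)-1$ is the number of past spikes. We write $\int_k f$ for $\int f(x)dx$ along trial $k$.

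Every law $Q$ in this article has a *conditional intensity*. This is a predictable $\lambda\ge0$ such that $\int\lambda\,dx<\infty$ a.s. and $\mathbb E\int f\,dN=\mathbb E\int f\lambda\,dx$ for all predictable $f\ge0$. The measure $\mu$ on $\mathcal X$ defined by $\int f\,d\mu=\mathbb E\int f\,dx$ has mass $MT$.

## 2 Hawkes Processes

A parameter is a family $\theta=(\theta_{\ell m})_{0\le\ell\le M,\,1\le m\le M}$ of real Borel functions on $(0,T]$. We set

$$\lambda_\theta(t,m)=\sum_{\ell=0}^M\ \sum_{u\in N_\ell,\ u<t}\theta_{\ell m}(t-u).$$

So $\theta_{0m}$ is the spontaneous rate of neuron $m$, and the other components are the interaction functions. The sum has $Z$ terms. The null hypothesis is

$$H_0:\ \text{“the conditional intensity is }\lambda_\theta\text{ for some }\theta\ge0\text{”}.$$

We also write $H_0$ for the corresponding set of laws.

Given a trial and a predictable $g$, define a parameter $Lg$ by

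$$(Lg)_{\ell m}(v)=\sum_{u\in N_\ell,\ u+v\le T}g(u+v,m).$$

We write $L_k$ when the trial is $N^{(k)}$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ be the $\mathbb L_2$ product and norm of parameters. Whenever $\int|g|\lambda_{|\theta|}dx<\infty$, a change of variable gives

$$\int g\lambda_\theta\,dx=\langle\theta,Lg\rangle. \tag{1}$$

If $g$ vanishes on $\{Z>R\}$, each sum defining $Lg$ has at most $R$ non-zero terms. Therefore

$$\|Lg\|_\infty\le R\|g\|_\infty,\qquad \|Lg\|_2^2\le R\int Zg^2dx\le R^2\int g^2dx. \tag{2}$$

## 3 Plug-in from above

A *rule* consists of an integer $R\ge1$, numbers $B,G\ge1$, a step $0<\gamma\le B/(RG)$, and a Borel function $\Gamma:\mathcal X\times[0,\infty)\to(-1,G]$ such that

$$\Gamma(\cdot,w)=0\ \text{ on }\{Z>R\},\qquad \Gamma(\cdot,w)\le0\ \text{ if }w\ge B. \tag{3}$$

One can read $\Gamma$ as a bet on the occurrence of a spike when the fitted intensity is $w$. A rule produces a statistic as follows.

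1. Start from the constant parameter $\theta^0\equiv2B$.
2. On trial $k$, use the predictable function $g_k=\Gamma(\cdot,\lambda_{\theta^{k-1}}(\cdot))$.
3. Update $\theta^k=(\theta^{k-1}+\gamma L_kg_k)_+$.
4. Return $W_n=\prod_{k\le n}\prod_{x\in N^{(k)}}(1+g_k(x))$.

**Theorem 1.** *Consider countably many rules, with non-negative weights of sum at most $1$. Let $\overline W_n$ be the weighted sum of their statistics. Under every law in $H_0$, $\mathbb E\,\overline W_n\le1$ for all $n$, and for all $\alpha\in(0,1)$,*

$$\mathbb P\left(\exists n\ge1:\ \overline W_n\ge1/\alpha\right)\le\alpha.$$

See Additional File 1 for the proof. Note that the experiment may be stopped at a data-dependent number of trials. If the model is asserted only on a time window, as in [1], the same bound holds for rules that vanish outside this window.

## 4 A test consistent against all alternatives

A *dyadic cell* of resolution $j$ in $\mathcal X_r$ is obtained by fixing the $r$ neurons and confining each time to an interval $((i-1)T2^{-j},iT2^{-j}]$. A *histogram* is a function on $\mathcal X_{\le R}$ that is constant on the cells of some resolution. **Test 1** compares histograms with the fitted Hawkes intensity.

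1. Take integers $R\ge1$, $G\ge2$, $i\ge1$ and a histogram $q$ with non-negative rational values. Set $B=\max(1,\|q\|_\infty)$ and $\gamma=1/(iRG)$.
2. On $\mathcal X_{\le R}$, let $1+\Gamma(\cdot,w)$ be the point of $[1/G,G]$ closest to $q/w$, with $q/0=\infty$. Set $\Gamma=0$ elsewhere. This defines a rule.
3. Give these countably many rules fixed positive weights of sum $1$.
4. Reject $H_0$ if $\overline W_n\ge1/\alpha$.

Let $d(a,w)=a\log(a/w)-a+w$, with $d(0,w)=w$ and $d(a,0)=\infty$ for $a>0$. For a law $Q$ with intensity $\lambda$, put

$$K(Q)=\inf_{\theta\ge0}\int d(\lambda,\lambda_\theta)\,d\mu\ \in[0,\infty].$$

A function $p_n$ of $n$ trials is a *p-value* if $P(p_n\le u)\le u$ for all $u>0$ and $P\in H_0$. By Theorem 1, $1/\overline W_n$ is a p-value.

**Theorem 2.** *Let the trials have any law $Q$ with a conditional intensity $\lambda$, and let $\overline W_n$ be the statistic of Test 1.*

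*(i) $K(Q)=0$ if and only if $Q\in H_0$.*

*(ii) Almost surely, $\liminf n^{-1}\log\overline W_n\ge K(Q)$. If $Q\notin H_0$, the probability of accepting $H_0$ decreases exponentially in $n$.*

*(iii) Assume that $Q$ has finite entropy, meaning that $\int\lambda\log_+\lambda\,d\mu<\infty$. Then, almost surely,*

$$\frac1n\log\overline W_n\longrightarrow K(Q)=\inf_{P\in H_0}\mathrm{KL}(Q,P)<\infty.$$

*Moreover, every sequence of p-values satisfies $\limsup n^{-1}\log(1/p_n)\le K(Q)$ almost surely.*

Additional File 2 contains the proof. By (iii), even a test designed with knowledge of $Q$ cannot have a better exponent.

Theorems 1 and 2 extend to smaller null hypotheses. If some interaction functions must vanish on given sets, keep those coordinates of every $\theta^k$ at $0$. If some components must be constant on given intervals, replace $L_kg_k$ by its average on each interval. This covers the Poisson hypotheses and the piecewise constant non-negative Hawkes hypothesis of [1].

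Like [1, Theorem 6], our results assume non-negative interactions. Inhibition is usually modelled by the intensity $(\lambda_\theta)_+$ with signed interaction functions. With arbitrary spontaneous rates, Theorems 1 and 2 cannot both hold for that model.

**Proposition 1.** *Let $M=1$. Let $Q$ have intensity $2$, $1$, $1/2$ and $0$ after respectively $0$, $1$, $2$ and at least $3$ spikes. This intensity is not of the form $(\lambda_\theta)_+$. Yet, for every $n$, a test that has level $\alpha$ under all intensities $(\lambda_\theta)_+$ with $1\le\theta_{01}\le3$ and $\theta_{11}\equiv-1$ has power at most $\alpha$ against $Q$.*

This is proved in Additional File 4.

## 5 Adaptive test against close alternatives

### 5.1 Description of the test

To detect small deviations, we learn a direction on the first $n_1=\lfloor n/2\rfloor$ trials and bet on it during the other $n_2=n-n_1$. Here $n\ge2$.

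Let $\|\cdot\|_\sigma$ be the norm of $\mathbb L_2(\mathcal X_{\le R},\sigma)$. Let $V_{R,p,j}$ be the space of functions on $\mathcal X_{\le R}$ that are polynomials of degree at most $p$ on each dyadic cell of resolution $j$. **Test 2** performs Steps 1 to 3 for each quadruple $(R,p,j,b)$ of positive integers, with $\omega=\log(j+2)$.

1. For $\varphi\in V_{R,p,j}$, start from $\vartheta^0=0$ and compute, for $k\le n_1$,
$$e_k=(\varphi-\lambda_{\vartheta^{k-1}})\mathbf 1_{Z\le R},\qquad \vartheta^k=\vartheta^{k-1}+\frac{L_ke_k}{2R^2}.$$
Set $S(\varphi)=n_1^{-1}\sum_{k\le n_1}\int e_k\,dN^{(k)}$. This is linear in $\varphi$.
2. Take a $\sigma$-orthonormal basis $(\varphi_i)$ of $V_{R,p,j}$. Let $\hat\varphi$ be the positive multiple of $\sum_iS(\varphi_i)\varphi_i$ such that $\|\hat\varphi\|_\sigma^2=\omega/n_2$. If this sum is zero, or if $\|\hat\varphi\|_\infty>b$, take $\hat\varphi=0$ instead.
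3. On the last $n_2$ trials, run the rule with $B=b(R+1)$, $G=1$, $\gamma=1/R$ and
$$\Gamma(\cdot,w)=c\,\big(bZ+\hat\varphi-\min(w,U)\big)\mathbf 1_{Z\le R},\qquad U=2BR,\quad c=\frac1{16U^2(1+MT)}.$$
4. Sum the resulting statistics with weights $\pi_R\pi_p\pi_j\pi_b$, where $\pi_i=1/(i(i+1))$. Reject $H_0$ if the sum is at least $1/\alpha$.

Step 3 does define a rule, since $0\le bZ+\hat\varphi\le B$ on $\mathcal X_{\le R}$ and $|\Gamma|\le cU\le1/2$. Applying Theorem 1 conditionally on the first $n_1$ trials shows that Test 2 has level at most $\alpha$ over all of $H_0$.

### 5.2 Separation rates

Fix $R\ge3$ and $\Lambda>1$. Let $\mathcal Q$ be the set of laws whose intensity lies in $[1/\Lambda,\Lambda]$ on $\mathcal X_{\le R}$. No bound is assumed after the $R$th spike.

Let $\mathcal H(s,A)$ be the set of functions $\psi$ on $\mathcal X_{\le R}$ with two properties:

- $\psi$ vanishes on $\mathcal X_{\le2}$;
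- for each $r\le R$ and each choice of the $r$ neurons, $\psi$ is the restriction of a function on $[0,T]^r$ whose Hölder norm of order $s$ is at most $A$.

Such a $\psi$ describes a joint effect of at least two past spikes. Higher-order effects arise, for instance, when some neurons are not recorded [22]. Define

$$\mathcal Q(s,A,\rho)=\{Q\in\mathcal Q:\ \lambda=\lambda_\theta+\psi\text{ on }\mathcal X_{\le R},\ \theta\ge0,\ \psi\in\mathcal H(s,A),\ \|\psi\|_\sigma\ge\rho\}.$$

By (9) below, $\|\psi\|_\sigma$ is within a constant factor of the distance from $\lambda$ to the Hawkes intensities.

**Theorem 3.** *Let $\alpha,\beta\in(0,1)$. In each of the following cases there are constants $C$ and $n_0$, not depending on $Q$, $\theta$ or $n$, such that Test 2 has power at least $1-\beta$ for $n\ge n_0$.*

*(i) A bounded $\psi$ is fixed, which is not a.e. equal on $\mathcal X_{\le R}$ to $\lambda_{\theta'}$ for any signed $\theta'$. The alternative is any $Q\in\mathcal Q$ with $\lambda=\lambda_\theta+\varepsilon\psi$ on $\mathcal X_{\le R}$, where $\theta\ge0$ and $|\varepsilon|\ge C/\sqrt n$.*

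*(ii) Numbers $s>R/4$ and $A>0$ are fixed. The alternative is any $Q\in\mathcal Q(s,A,\rho)$, where*

$$\rho=C\left(\frac{\sqrt{\log\log n}}{n}\right)^{2s/(4s+R)}.$$

*If $s>R/4$ is known, one may use a single $j$ with $2^j\asymp n^{2/(4s+R)}$ and replace $\pi_j$ and $\omega$ by $1$. Then (ii) holds with $\rho=Cn^{-2s/(4s+R)}$.*

**Theorem 4.** *Let $s,A>0$ and $\alpha+\beta<1$. There is $c_0>0$ such that, for all large $n$, no test has both level $\alpha$ under the Poisson law $\lambda\equiv1$ and power at least $1-\beta$ on all of $\mathcal Q(s,A,c_0n^{-2s/(4s+R)})$.*

The proofs are in Additional Files 3 and 4. For $s>R/4$, the minimax separation rate is therefore $n^{-2s/(4s+R)}$. Since the lower bound uses a single null law, the unknown and possibly very irregular Hawkes parameter costs nothing in rate.

For fixed $n$, averaging the statistics of Tests 1 and 2 gives one test with the guarantees of both, up to the constants.

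## 6 Conclusion

The linear Hawkes hypothesis with non-negative parameters can be tested at a guaranteed level from any number of trials. Non-stationary spontaneous rates are allowed, and no rate of convergence of an estimator is required.

The level is an upper bound, so the tests may be conservative. An implementation would keep finitely many rules, which preserves the level. Our constants are not optimized and we report no numerical study. We have not treated $s\le R/4$, nor shown that the iterated logarithm in Theorem 3 is necessary.

## 7 Additional Files

We use two classical facts about a process with intensity $\lambda$.

- **(E)** For bounded predictable $g>-1$, the variable $\prod_{x\in N}(1+g(x))\exp(-\int g\lambda\,dx)$ has expectation at most $1$ [23, Chapter VI].
- **(D)** The law of $N$ has density $\prod_{x\in N}\lambda(x)\exp(-\int\lambda\,dx)$ with respect to the Lebesgue measure on ordered configurations [24, Chapter 7]. The same holds for its restriction to $(0,t)$.

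We denote by $\mathbb E_{k-1}$ the expectation given the trials before trial $k$.

### 7.1 Additional file 1 — Proof of Theorem 1

**Lemma 1.** *For every rule and every sequence of trials:*

*(a) $0\le\theta^n\le2B$ and $\sum_{k\le n}L_kg_k\le0$ everywhere, for all $n$.*

*(b) If $0\le\theta'\le2B$, then, with $C_0=2B^2M(M+1)T/\gamma$,*

$$\sum_{k\le n}\int_kg_k(\lambda_{\theta'}-\lambda_{\theta^{k-1}})\le C_0+\frac{\gamma R^2}2\sum_{k\le n}\int_kg_k^2.$$

*Proof.* (a) Assume $0\le\theta^{k-1}\le2B$ and fix $(\ell,m,v)$. If $\theta^{k-1}_{\ell m}(v)<B$, then (2) gives $\theta^k_{\ell m}(v)\le B+\gamma RG\le2B$.

Otherwise, for each $u\in N^{(k)}_\ell$ with $u+v\le T$, non-negativity gives

$$\lambda_{\theta^{k-1}}(u+v,m)\ge\theta^{k-1}_{\ell m}(v)\ge B.$$

By (3), every term of $(L_kg_k)_{\ell m}(v)$ is then non-positive, so $\theta^k_{\ell m}(v)\le\theta^{k-1}_{\ell m}(v)\le2B$. This proves the first claim by induction.

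Since $\gamma L_kg_k\le\theta^k-\theta^{k-1}$, we get $\gamma\sum_{k\le n}L_kg_k\le\theta^n-2B\le0$.

(b) Taking a positive part does not increase the distance to $\theta'\ge0$. Hence

$$\|\theta^k-\theta'\|_2^2\le\|\theta^{k-1}-\theta'\|_2^2-2\gamma\langle\theta'-\theta^{k-1},L_kg_k\rangle+\gamma^2\|L_kg_k\|_2^2.$$

Sum over $k$, and use (1), (2) and $\|\theta^0-\theta'\|_2^2\le4B^2M(M+1)T$. □

Now let the true intensity be $\lambda_\theta$ with $\theta\ge0$. Given the earlier trials, $g_k$ is a fixed bounded predictable function. By (E),

$$\mathcal M_n=W_n\exp\Big(-\sum_{k\le n}\int_kg_k\lambda_\theta\Big)$$

is a non-negative supermartingale starting from $1$. Since $\int_k\lambda_\theta<\infty$ a.s., (1) applies, and Lemma 1(a) gives

$$\sum_{k\le n}\int_kg_k\lambda_\theta=\Big\langle\theta,\sum_{k\le n}L_kg_k\Big\rangle\le0.$$

Thus $W_n\le\mathcal M_n$. After summing over the rules, $\overline W_n$ is dominated by a non-negative supermartingale with initial value at most $1$. Such a supermartingale has mean at most $1$ and, by Ville's inequality, reaches $1/\alpha$ with probability at most $\alpha$. □

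### 7.2 Additional file 2 — Proof of Theorem 2

For $G\ge2$, set

$$d_G(a,w)=\max_{1/G\le f\le G}\{a\log f-(f-1)w\},\qquad d_G(a,\infty)=d(a,\infty)=\infty.$$

The function $d_G$ is non-negative, convex in $w$, and continuous in $w\in[0,\infty]$. For finite $w$ it is $(\log G)$-Lipschitz in $a$. It increases to $d$ as $G\to\infty$. Note also that

$$\int_{Z\le R}\lambda\,d\mu=\mathbb E\min(\#N,R)\le R. \tag{4}$$

Let $F_j(\theta)=\int_{Z\le j}d_j(\lambda,\lambda_\theta)d\mu$ and $K_j=\inf_{\theta\ge0}F_j(\theta)$.

**Lemma 2.** *$K_j$ increases to $K(Q)$. If $K(Q)$ is finite, the infimum defining it is attained.*

*Proof.* The sequence $K_j$ increases to some $K_\infty\le K(Q)$, and we may assume $K_\infty<\infty$. Choose $\theta_{(j)}\ge0$ with $F_j(\theta_{(j)})\le K_\infty+1/j$.

We use [25, Lemma A1.1]: for any non-negative measurable functions $f_j$ on a finite measure space, there are $\tilde f_j\in\operatorname{conv}(f_j,f_{j+1},\dots)$ converging a.e. to a function with values in $[0,\infty]$. This yields convex combinations $\tilde\theta_{(j)}\to\theta$ a.e. Since a trial has finitely many spikes, $\lambda_{\tilde\theta_{(j)}}\to\lambda_\theta$ $\mu$-a.e.

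For $i\le j$, convexity of $F_i$ and monotonicity in $i$ give $F_i(\tilde\theta_{(j)})\le K_\infty+1/j$. Fatou's lemma gives $F_i(\theta)\le K_\infty$, and monotone convergence gives $\int d(\lambda,\lambda_\theta)d\mu\le K_\infty$.

In particular, $\lambda_\theta$ is finite $\mu$-a.e. Replacing the infinite values of $\theta$ by $0$ therefore changes $\lambda_\theta$ only on a null set, and gives an admissible minimizer. □

**Proof of (i).** If $Q\in H_0$, then $K(Q)=0$. Conversely, if $K(Q)=0$, Lemma 2 provides $\theta\ge0$ with $\lambda=\lambda_\theta$ $\mu$-a.e.

**Proof of (ii).** Take real numbers $\kappa<\kappa'<K(Q)$ and $j\ge2$ with $K_j>\kappa'$. Consider a rule of Test 1 with $R=G=j$, and set

$$X_k=\int\log(1+g_k)\,dN^{(k)}-\int_kg_k\lambda_{\theta^{k-1}}.$$

Then $|X_k|\le R\log G+2BRGMT$. On $\mathcal X_{\le R}$, the value $f=1+g_k$ attains the maximum defining $d_G(q,\lambda_{\theta^{k-1}})$. Therefore

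$$\begin{aligned}\lambda\log f-(f-1)\lambda_{\theta^{k-1}}&=d_G(q,\lambda_{\theta^{k-1}})+(\lambda-q)\log f\\&\ge d_G(\lambda,\lambda_{\theta^{k-1}})-2|\lambda-q|\log G.\end{aligned}$$

Integrating gives

$$\mathbb E_{k-1}X_k\ge K_j-2\log G\int_{Z\le R}|\lambda-q|\,d\mu.$$

Moreover, Lemma 1(b) with $\theta'=0$ gives

$$\log W_n\ge\sum_{k\le n}X_k-C_0-\tfrac12n\gamma R^2G^2MT.$$

The dyadic cells generate the Borel sets. By (4), we can thus choose $q$ arbitrarily close to $\lambda$ in $\mathbb L_1(\mathcal X_{\le R},\mu)$. We can also take $\gamma$ arbitrarily small. For a suitable rule,

$$\log W_n\ge n\kappa'-C_0+\sum_{k\le n}(X_k-\mathbb E_{k-1}X_k).$$

This rule has a fixed positive weight. By the Azuma-Hoeffding inequality, $\mathbb P(\log\overline W_n<n\kappa)$ decreases exponentially. The Borel-Cantelli lemma gives the first claim. If $Q\notin H_0$, (i) allows us to take $\kappa>0$, which gives the second.

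**Proof of (iii).** Let $P\in H_0$ with $\kappa=\mathrm{KL}(Q,P)<\infty$. Let $\mathcal L_n$ be the log-likelihood ratio of $Q$ to $P$ on $n$ trials. For a p-value $p_n$ and $\epsilon>0$,

$$Q\big(p_n\le e^{-n(\kappa+2\epsilon)},\ \mathcal L_n\le n(\kappa+\epsilon)\big)\le e^{n(\kappa+\epsilon)}P\big(p_n\le e^{-n(\kappa+2\epsilon)}\big)\le e^{-n\epsilon}.$$

Since $\mathcal L_n/n\to\kappa$ a.s., the Borel-Cantelli lemma, applied along a minimizing sequence of laws $P$, yields

$$\limsup n^{-1}\log(1/p_n)\le\inf_{P\in H_0}\mathrm{KL}(Q,P)\quad\text{a.s.}$$

This applies to $p_n=1/\overline W_n$. In view of (ii), it remains to show that the infimum is finite and at most $K(Q)$.

Finite entropy implies $\mathbb E\#N=\int\lambda\,d\mu<\infty$. Take $\theta\ge0$ with $\int\lambda_\theta\,d\mu<\infty$. This holds for $\theta=0$. It also holds whenever $\int d(\lambda,\lambda_\theta)d\mu<\infty$, because $d(a,w)\ge w/2-a\log2$.

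For $b,\eta>0$, the intensity $\lambda'=\eta+\lambda_{\min(\theta,b)}$ is at most $\eta+bZ$. So it does not explode, and it defines a law $P\in H_0$. We have $\lambda|\log(\lambda/\lambda')|\le\lambda\log_+(\lambda/\eta)+\lambda'$, which is integrable. Hence (D) gives

$$\mathrm{KL}(Q,P)=\int d(\lambda,\lambda')\,d\mu<\infty.$$

The integrand is at most $\lambda\log_+(\lambda/\eta)+\eta+\lambda_\theta$. As $b\to\infty$, the integral therefore tends to

$$\int d(\lambda,\eta+\lambda_\theta)d\mu\le\int d(\lambda,\lambda_\theta)d\mu+\eta MT.$$

Let $\eta\to0$ and minimize over $\theta$. □

**Smaller null hypotheses.** Deleting coordinates of $Lg$, or averaging it on intervals, preserves (2). It preserves (1) for parameters of the sub-model. On an interval where the constant value of $\theta^{k-1}$ is at least $B$, the function $L_kg_k$ is non-positive, and so is its average. Thus Lemma 1 holds for $\theta'$ in the sub-model. Finally, the sub-model is stable under convex combinations, a.e. limits, truncation, and addition of a constant to the spontaneous rates. These are the only operations used above.

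### 7.3 Additional file 3 — Proof of Theorem 3

In this file, predictable functions are restricted to $\mathcal X_{\le R}$ and $Q\in\mathcal Q$. We write $\langle\cdot,\cdot\rangle_Q$ and $\|\cdot\|_Q$ for the product and norm of $\mathbb L_2(\mathcal X_{\le R},\mu)$. The letter $C$ denotes constants that do not depend on $Q$, $n$ or $j$.

By (D), the density of $\mu$ with respect to $\sigma$ on $\mathcal X_{\le R}$ lies between $\Lambda^{-R}e^{-\Lambda MT}$ and $\Lambda^R$. So $\|\cdot\|_Q$ and $\|\cdot\|_\sigma$ are equivalent, uniformly on $\mathcal Q$.

For signed $\theta$, let

$$\|\theta\|_*^2=\sum_m\int\theta_{0m}^2(v)dv+\sum_{\ell\ge1,\,m}\int\theta_{\ell m}^2(v)(T-v)dv.$$

On $\mathcal X_1$, $\lambda_\theta=\theta_{0m}(t)$, and on $\mathcal X_2$, $\lambda_\theta=\theta_{0m}(t)+\theta_{\ell m}(t-u)$. This gives the first inequality below. The second follows by bounding separately the at most $R$ terms of $\lambda_\theta$:

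$$\|\theta\|_*\le C\|\lambda_\theta\mathbf 1_{Z\le2}\|_\sigma,\qquad\|\lambda_\theta\|_\sigma\le C\|\theta\|_*. \tag{5}$$

Hence $\mathcal S=\{\lambda_\theta:\|\theta\|_*<\infty\}$ is a closed subspace. Let $\lambda_{\theta^*}$ be the projection of $\lambda$ on $\mathcal S$ for $\langle\cdot,\cdot\rangle_Q$, and let $\psi^*=\lambda-\lambda_{\theta^*}$.

**Lemma 3.** *One can choose $\theta^*$ with $\|\theta^*\|_\infty\le C$.*

*Proof.* By (5), $\|\theta^*\|_*\le C$. Let $J(t)=\sum_{\ell\ge1,m}\int_0^t|\theta^*_{\ell m}|$. The Cauchy-Schwarz inequality gives $J(t)\le C(T-t)^{-1/2}$.

Orthogonality and (1) give $\mathbb E(L\psi^*)_{\ell m}(v)=0$ for a.e. $v$, where $\psi^*$ is extended by $0$ on $\{Z>R\}$.

In the equation for $\ell=0$ at $v=t$, the coefficient of $\theta^*_{0m}(t)$ is $Q(Z(t,m)\le R)\ge e^{-\Lambda MT}$. Since $\lambda$ and the density of $\mu$ are bounded, the other terms are at most $C(1+J(t))$ in absolute value. Thus

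$$|\theta^*_{0m}(t)|\le C(1+J(t)). \tag{6}$$

For $\ell\ge1$, the equation integrates $\psi^*$ over states with a distinguished past spike $(u,\ell)$ and current point $(u+v,m)$, where $0<u\le T-v$. The distinguished spike contributes $\theta^*_{\ell m}(v)$. Its total coefficient is at least $(T-v)/C$, from $\mathcal X_2$ alone. For fixed $u$, the remaining terms integrate to at most $C(1+|\theta^*_{0m}(u+v)|+J(u+v))$. By (6),

$$|\theta^*_{\ell m}(v)|\le\frac C{T-v}\int_v^T(1+J(t))\,dt. \tag{7}$$

So $|\theta^*_{\ell m}(v)|\le C(T-v)^{-1/2}$, and therefore $J(T)\le C$. Inserting this into (6) and (7) bounds $\theta^*$ a.e. We set it to $0$ on the exceptional set. □

**Lemma 4.** *For every $\varphi\in V_{R,p,j}$, $\ \mathbb E\big(S(\varphi)-\langle\varphi,\psi^*\rangle_Q\big)^2\le C\|\varphi\|_\sigma^2/n_1$.*

*Proof.* Let $\eta=1/(2R^2)$. By (1), (2) and the inequality $2e(\varphi-e)\le\varphi^2-e^2$,

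$$\|\vartheta^k\|_2^2-\|\vartheta^{k-1}\|_2^2\le2\eta\int_ke_k(\varphi-e_k)+\frac\eta2\int_ke_k^2\le\eta\int_k\varphi^2-\frac\eta2\int_ke_k^2.$$

Summing and taking expectations,

$$\eta^{-1}\mathbb E\|\vartheta^{n_1}\|_2^2+\frac12\mathbb E\sum_k\int_ke_k^2\le n_1\|\varphi\|_Q^2. \tag{8}$$

Since $\sum_kL_ke_k=\vartheta^{n_1}/\eta$, the quantity $n_1(S(\varphi)-\langle\varphi,\psi^*\rangle_Q)$ equals

$$\sum_k\Big(\int e_kdN^{(k)}-\int_ke_k\lambda\Big)+\sum_k\Big(\int_ke_k\psi^*-\langle\varphi,\psi^*\rangle_Q\Big)+\frac{\langle\theta^*,\vartheta^{n_1}\rangle}\eta.$$

The first sum is a martingale with second moment at most $\Lambda\,\mathbb E\sum_k\int_ke_k^2$. The second is also a martingale, because $e_k-\varphi\in\mathcal S$ is orthogonal to $\psi^*$. Its second moment is at most $MT\|\psi^*\|_\infty^2\mathbb E\sum_k\int_ke_k^2$. The square of the last term is at most $\|\theta^*\|_2^2\|\vartheta^{n_1}\|_2^2/\eta^2$. Lemma 3 and (8) complete the proof. □

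From now on, fix an integer $b\ge\Lambda$ that bounds $\|\theta^*\|_\infty$ uniformly on $\mathcal Q$.

**Lemma 5.** *Run Step 3 of Test 2 with a fixed $\varphi$ in place of $\hat\varphi$, where $\|\varphi\|_\infty\le b$. With probability at least $1-\beta/2$, the resulting statistic $W$ satisfies*

$$\log W\ge cn_2\Delta-C_0-2\log(4/\beta),\qquad\Delta=\langle\varphi,\psi^*\rangle_Q-\tfrac12\|\varphi\|_Q^2.$$

*Proof.* Number the trials from $1$ to $n_2$. Put $f_k=bZ+\varphi-\lambda_{\theta^{k-1}}$ and $\xi=\psi^*-\varphi$. By Lemma 1(a), $\lambda_{\theta^{k-1}}\le U$, so $g_k=cf_k$. Both $|f_k|$ and $|\xi|$ are at most $U$.

Apply (E) to $-g_k/(1+g_k)$, and note that $g/(1+g)\ge g-2g^2$ for $|g|\le1/2$. By Markov's inequality, with probability at least $1-\beta/4$,

$$\log W\ge\sum_k\int_k\lambda(g_k-2g_k^2)-\log(4/\beta).$$

Next apply Lemma 1(b) with $\theta'=b-\theta^*\in[0,2B]$. Since $\lambda_{\theta'}-\lambda_{\theta^{k-1}}=f_k+\xi-\lambda$, it gives

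$$\sum_k\int_k\lambda g_k\ge c\sum_k\int_k(f_k^2+\xi f_k)-C_0-\frac{Rc^2}2\sum_k\int_kf_k^2.$$

As $\lambda\le b$ and $c(R/2+2b)\le1/4$, we obtain

$$\sum_k\int_k\lambda(g_k-2g_k^2)\ge\sum_kY_k-C_0,\qquad Y_k=c\int_k\big(\tfrac34f_k^2+\xi f_k\big).$$

We have $|Y_k|\le2cU\int_k|f_k|\le1$, and hence $Y_k^2\le4c^2U^2MT\int_kf_k^2\le\frac c4\int_kf_k^2$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$,

$$\mathbb E_{k-1}e^{-Y_k}\le1-c\big(\tfrac12\|f_k\|_Q^2+\langle\xi,f_k\rangle_Q\big).$$

Since $f_k-\varphi\in\mathcal S$, the term in parentheses equals $\Delta+\frac12\|f_k-\varphi\|_Q^2$. So $\mathbb E_{k-1}e^{-Y_k}\le e^{-c\Delta}$. By Markov's inequality, $\sum_kY_k\ge cn_2\Delta-\log(4/\beta)$ with probability at least $1-\beta/4$. □

**Lemma 6.** *Fix $p$ and let $\rho_j=\sup\{\langle\varphi,\psi^*\rangle_Q:\varphi\in V_{R,p,j},\ \|\varphi\|_\sigma=1\}$. There is a constant $C_*$ such that Test 2 has power at least $1-\beta$ whenever, for some $j$,*

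$$2^{jR}\omega\le n/C_*\qquad\text{and}\qquad\rho_j^2\ge C_*\sqrt{2^{jR}\omega}/n.$$

*Proof.* Up to translation and scaling, the non-empty cells have finitely many shapes, each with non-empty interior. Hence $D=\dim V_{R,p,j}\le C2^{jR}$, and $\|\varphi\|_\infty\le C2^{jR/2}\|\varphi\|_\sigma$ on this space. For large $C_*$, the first condition thus ensures that the bound $b$ is not exceeded in Step 2.

Let $a_i=\langle\varphi_i,\psi^*\rangle_Q$ and $\hat a_i=S(\varphi_i)$, so that $|a|=\rho_j$ in Euclidean norm. Apply Lemma 4 to each $\varphi_i$ and to $\sum_ia_i\varphi_i$. With probability at least $1-\beta/2$,

$$|\hat a-a|\le C\sqrt{D/n},\qquad|a\cdot(\hat a-a)|\le C|a|/\sqrt n.$$

Recall that $1\le\omega\le2^{jR}$. On this event and for large $C_*$, we have $a\cdot\hat a\ge|a|^2/2$ and

$$\frac{a\cdot\hat a}{|\hat a|}\ge C^{-1}\min\big(|a|,\ |a|^2\sqrt{n/D}\big)\ge C^{-1}\sqrt{C_*\omega/n}.$$

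Now $\langle\hat\varphi,\psi^*\rangle_Q=\sqrt{\omega/n_2}\;a\cdot\hat a/|\hat a|$ and $\|\hat\varphi\|_Q^2\le C\omega/n_2$. So, for $\varphi=\hat\varphi$,

$$n_2\Delta\ge(C^{-1}\sqrt{C_*}-C)\,\omega.$$

The weight of $(R,p,j,b)$ is at least $e^{-C\omega}$. Apply Lemma 5 conditionally on the first $n_1$ trials. For large $C_*$, this single weighted term exceeds $1/\alpha$ with overall probability at least $1-\beta$. □

The same proof covers the variant with a single $j$ and $\pi_j=\omega=1$.

**End of the proof.** Suppose that $\lambda=\lambda_\theta+\psi$ with $\psi$ bounded. By (5), $\lambda_\theta\in\mathcal S$, so $\psi^*$ is also the residual of the projection of $\psi$ on $\mathcal S$. Let $\delta(\psi)$ be the $\|\cdot\|_\sigma$-distance from $\psi$ to $\mathcal S$. Then $\|\psi^*\|_Q\ge\delta(\psi)/C$.

Let $\psi_j$ be the $\sigma$-orthogonal projection of $\psi$ on $V_{R,p,j}$. We have $\|\psi_j\|_\sigma\le\|\psi\|_\sigma$ and

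$$\langle\psi_j,\psi^*\rangle_Q\ge\|\psi^*\|_Q^2-\|\psi-\psi_j\|_Q\|\psi^*\|_Q.$$

Consequently there is a constant $C_1$ such that, for $\delta(\psi)>0$,

$$\|\psi-\psi_j\|_\sigma\le\frac{\delta(\psi)}{C_1}\quad\Longrightarrow\quad\rho_j\ge\frac{\delta(\psi)^2}{C_1\|\psi\|_\sigma}.$$

*Case (i).* Since $\mathcal S$ is closed, $\delta(\psi)>0$. With $p=1$, the condition on the left holds for some fixed $j$, and then also for $\varepsilon\psi$. Thus $\rho_j\ge|\varepsilon|/C$, and Lemma 6 applies.

*Case (ii).* Since $\psi$ vanishes on $\mathcal X_{\le2}$, (5) gives $\|h\|_\sigma\le C\|h\mathbf 1_{Z\le2}\|_\sigma\le C\|\psi-h\|_\sigma$ for every $h\in\mathcal S$. By the triangle inequality,

$$\delta(\psi)\le\|\psi\|_\sigma\le C\delta(\psi). \tag{9}$$

With $p=\lceil s\rceil$, Taylor's formula gives $\|\psi-\psi_j\|_\sigma\le C2^{-js}$. The second condition of Lemma 6 therefore holds as soon as

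$$\|\psi\|_\sigma^2\ge C\big(2^{-2js}+\sqrt{2^{jR}\omega}/n\big).$$

Choose $2^j\asymp(n/\sqrt{\log\log n})^{2/(4s+R)}$, or $2^j\asymp n^{2/(4s+R)}$ in the variant. This gives the announced values of $\rho$. The first condition of Lemma 6 holds for large $n$, because $s>R/4$ means $2R/(4s+R)<1$. □

### 7.4 Additional file 4 — Lower bounds

**Proof of Theorem 4.** Let $P_0$ be the law with $\lambda\equiv1$ and let $h=n^{-2/(4s+R)}$. Choose $J\asymp h^{-R}$ disjoint cubes $z_i+(0,h)^R$ inside $\{0<t_1<\dots<t_R<T\}$. Fix a non-zero smooth $\chi$ with compact support in $(0,1)^R$. For $\tau>0$ and $\epsilon\in\{-1,1\}^J$, set

$$\Phi_i(z)=\tau h^{s+1}\chi\big((z-z_i)/h\big),\qquad\Phi=\sum_i\epsilon_i\Phi_i.$$

Write $t$ for the last coordinate of $z$. If a trial has at least $R$ spikes and its first $R$ spikes all come from neuron $1$, at times $z$, set $\zeta_i=e^{Mt}\partial_t\Phi_i(z)$. Otherwise set $\zeta_i=0$.

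Under $P_0$, given the first $R-1$ spikes, the last one being at time $u$, the next spike $(t,m)$ has density $e^{-M(t-u)}$. Since $\int\partial_t\Phi_i\,dt=0$, each $\zeta_i$ is conditionally centred. The $\zeta_i$ have disjoint supports, and $\mathbb E_0\zeta_i^2\le C\tau^2h^{2s+R}$. For small $\tau$, we can define a law by $dQ_\epsilon=(1+\sum_i\epsilon_i\zeta_i)\,dP_0$.

Under $Q_\epsilon$, only the conditional law of the $R$th spike is changed, and only after $R-1$ spikes of neuron $1$. Its conditional survival function is then $e^{-M(t-u)}(1-e^{Mt}\Phi)$. On these states the intensity is

$$\lambda=\frac{1+\mathbf 1_{m=1}e^{Mt}\partial_t\Phi}{1-e^{Mt}\Phi},$$

and elsewhere it is $1$.

The functions $\Phi$ and $\partial_t\Phi$ have Hölder norms of order $s$ at most $C\tau$. Their $\mathbb L_2$ norms are of exact orders $\tau h^{s+1}$ and $\tau h^s$. So, for small $\tau$ and large $n$, we have $\lambda\in[1/\Lambda,\Lambda]$, $\lambda-1\in\mathcal H(s,A)$ and $\|\lambda-1\|_\sigma\ge\tau h^s/C$. Thus $Q_\epsilon\in\mathcal Q(s,A,\tau h^s/C)$.

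Let $\bar Q$ be the average of the $Q_\epsilon^{\otimes n}$. With independent uniform sign vectors $\epsilon$ and $\epsilon'$,

$$\mathbb E_0\Big(\frac{d\bar Q}{dP_0^{\otimes n}}\Big)^2=\mathbb E_{\epsilon,\epsilon'}\Big(1+\sum_i\epsilon_i\epsilon_i'\,\mathbb E_0\zeta_i^2\Big)^n\le\prod_i\cosh(n\mathbb E_0\zeta_i^2)\le e^{Cn^2\tau^4h^{4s+R}}=e^{C\tau^4}.$$

For small $\tau$, the total variation distance between $\bar Q$ and $P_0^{\otimes n}$ is therefore less than $1-\alpha-\beta$. A test of level $\alpha$ then has power less than $1-\beta$ against some $Q_\epsilon$. □

**Proof of Proposition 1.** Under $Q$, the measures $\mu$ and $\sigma$ are equivalent on $\mathcal X_{\le3}$. Suppose that $\lambda=(\lambda_\theta)_+$. Its value on $\mathcal X_1$ forces $\theta_{01}=2$ a.e., and its value on $\mathcal X_2$ forces $\theta_{11}=-1$ a.e. The value on $\mathcal X_3$ would then be $0$ instead of $1/2$, a contradiction.

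Now cut $(0,T]$ into $J$ equal bins. Let $\nu$ be constant on each bin, with independent values uniform on $\{1,3\}$. Let $P_\nu$ have intensity $(\nu(t)-Z+1)_+$, which corresponds to $\theta_{01}=\nu$ and $\theta_{11}\equiv-1$. The mean of this intensity over $\nu$ is the intensity $\lambda$ of $Q$.

Fix $n$ trials whose spike times are all distinct, and consider their density (D) under $P_\nu^{\otimes n}$. For large $J$, the spikes fall in different bins. The product over the spikes is then bounded and has mean $\prod\lambda(x)$. The integral in the exponential has mean $\sum_k\int_k\lambda$ and variance $O(1/J)$.

Hence the density of $\mathbb E_\nu P_\nu^{\otimes n}$ converges a.e. to that of $Q^{\otimes n}$ as $J\to\infty$. By Scheffé's lemma, the convergence holds in total variation. The test rejects with probability at most $\alpha$ under each of these mixtures, and therefore under $Q^{\otimes n}$. □
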